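# Pooling takes message passing beyond the Weisfeiler–Leman hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical pooling can preserve the expressive power of message passing (MP) in Graph Neural Networks (GNNs), and it sometimes exceeds the one-dimensional Weisfeiler–Leman (WL) test. We show that the gain is not bounded by any level of the WL hierarchy. A deterministic, permutation-invariant GNN with a fixed set of parameters, made of MP layers and a local edge pooling operator, distinguishes in time $O(N)$ and depth $O(\log N)$ pairs of $N$-node graphs for which $k$-WL needs $k=\Omega(N)$. Each supernode has at most two nodes, and each node lies in at most two supernodes. Without this overlap the power collapses to that of 2-WL or less. The same ceiling holds for the standard dense and sparse operators whenever they break no ties. For graphs with bounded abelian color classes, we determine exactly how large the supernodes must be: at the threshold linearly many suffice, and below it exponentially many are needed. Finally, we show that on arbitrary graphs hierarchical GNNs and Deep Weisfeiler Leman, a model of choiceless computation, distinguish the same pairs at polynomially related cost.

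## 1 Introduction

The expressive power of a GNN is usually measured by the graphs that it can tell apart. Flat MP networks are limited by the 1-WL test [16, 20]. Higher-order networks reach the $k$-WL test by processing $k$-tuples of nodes [16], but every fixed $k$ fails on the graphs of Cai, Fürer and Immerman (CFI) [5]. Random node features remove this limit and give up deterministic invariance [1].

Hierarchical GNNs alternate MP with pooling layers that coarsen the graph. Bianchi and Lachi [3] gave conditions under which pooling keeps the distinctions made by the preceding MP layers. They left open its effect on layers stronger than 1-WL. Lachi et al. [12] then proved that pooling can exceed 1-WL, and Sbicego et al. [18] gained further power by processing the clusters as subgraphs. To our knowledge, it was not known how far repeated pooling can go, or whether it can do anything that a flat network of slightly higher order cannot. The question matters because flat networks often match hierarchical ones in experiments [15].

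We answer it with four results.

- We prove that MP with a local, overlapping edge pooling operator escapes the entire WL hierarchy in linear time (Theorem 1). The operator satisfies the pooling conditions of [3], and the graph never grows.
- We give a criterion under which pooling adds nothing to $k$-WL for any $k\ge2$ (Theorem 2). All ten operators studied in [3] meet it whenever they do not have to break a tie.
- We show that pooling distinguishes all graphs with bounded abelian color classes using linearly many supernodes per layer, and we find the exact supernode size that this requires (Theorem 3).
- We identify the power of hierarchical GNNs on arbitrary graphs with that of Deep Weisfeiler Leman [10], up to polynomial overhead (Theorem 4).

The closest earlier results come from the study of Choiceless Polynomial Time (CPT) [4]. Dawar, Richerby and Rossman [6] solved the CFI problem over ordered base graphs by building symmetric objects that represent parities. Abu Zaid et al. [2] extended this to abelian color classes. We use their idea. Their algorithms are global programs that create polynomially many sets. Here the computation is carried out by a local rule while the graph shrinks, and we prove matching lower bounds on overlap, depth and supernode size.

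## 2 Background

### 2.1 Graph neural networks

A graph $\mathcal G=(\mathcal V,\mathbf A,\mathbf X)$ has $N$ nodes, a real weight matrix $\mathbf A$ whose zero entries are non-edges, and node features $\mathbf x_v$. Input graphs have no self-loops and may be directed. An MP layer computes

$$
\mathbf x_v'=\texttt{COMBINE}\Big(\mathbf x_v,\;A_{vv},\sum_{u\in\mathcal N(v)}\texttt{MSG}(\mathbf x_v,\mathbf x_u,A_{vu},A_{uv})\Big),
\qquad
A'_{uv}=\texttt{GATE}(\mathbf x'_u,\mathbf x'_v,A_{uv}).
$$

The gate applies only to existing edges with $u\ne v$, and all other entries of $\mathbf A'$ are zero. It can reweight or delete an edge but cannot create one. A final readout is a function of the multiset of features. A flat network of this kind is bounded by 1-WL.

In our constructions these functions are evaluated on finite sets, so ReLU multilayer perceptrons (MLPs) realize them exactly. Our lower bounds hold for arbitrary functions.

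### 2.2 The Weisfeiler–Leman hierarchy

We use the folklore numbering, so our 2-WL is the test that many GNN papers call 3-WL. We write $\mathcal G\equiv_k\mathcal H$ if $k$-WL does not distinguish the two graphs.

This holds exactly when Duplicator wins the *bijective game* with $k+1$ pairs of pebbles [5, 11]. In each round Spoiler lifts a pair, Duplicator chooses a bijection $\beta$ between the node sets, and Spoiler places the pair on some $v$ and $\beta(v)$. Duplicator wins if the pebbled pairs always preserve equality, features and weights.

The *$k$-WL color* of a pair of nodes is its equivalence class as a position of this game. A *color matrix* is a matrix whose $(u,v)$ entry is a function of the color of $(u,v)$, with the same function for all graphs. For $k\ge2$, color matrices are closed under transposition, entrywise functions and products. For products, apply Duplicator's bijection to the summation index.

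### 2.3 Graph pooling operators

A pooling operator selects $K$ supernodes (`SEL`), computes their features (`RED`) and connects them (`CON`) [9]. With a membership matrix $\mathbf S\in\mathbb R^{N\times K}$, the usual choice is

$$
\mathbf X_P=\mathbf S^\top\mathbf X,\qquad \mathbf A_P=\mathbf S^\top\mathbf A\mathbf S. \tag{1}
$$

The pooling conditions of [3] require this `RED` and a constant positive row sum in $\mathbf S$. We consider three deterministic, permutation-equivariant operators.

**Edge pooling.** In an undirected graph, an edge $uv$ with $u\neq v$ is selected if a symmetric score $\sigma(\mathbf x_u,\mathbf x_v,A_{uv})$ is positive. Each selected edge becomes a supernode, and so does each node that lies on no selected edge. A node that belongs to $d$ supernodes has membership $1/d$ in each, and (1) is applied. The largest $d$ is the *overlap* of the layer. This is a variant of ECPool [7] in which the selected edges need not form a matching. The rows of $\mathbf S$ sum to one, and overlap at most two implies $K\le N$.

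**Component pooling.** Edges are again selected by a score. The supernodes are the connected components that they form, including singletons, and (1) is applied with a binary $\mathbf S$ (cf. [19]).

**Window pooling of size $r$.** A supernode is a pair $(W,\ell)$, where $W$ is a possibly empty set of at most $r$ nodes and $\ell$ is one of finitely many *channels*. `SEL` and `RED` are functions of $\ell$ and the isomorphism type of the induced graph $\mathcal G[W]$. `CON` is a function of the two channels and the isomorphism type of $\mathcal G[W\cup W']$ with $W$ and $W'$ marked. Here we allow $K>N$. Edge pooling is a special case with $r=2$, once an MP layer has stored the numbers $d$ in the features.

## 3 Expressive power of hierarchical GNNs

We begin with the main result. We then explain why existing operators cannot reproduce it, and finally consider general classes of graphs.

### 3.1 Pooling escapes the WL hierarchy

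**Theorem 1.** *There are a constant $c>0$, graphs $\mathcal G_h,\mathcal H_h$ with $N=\Theta(2^h)$ nodes for $h\ge1$, and three blocks $\Phi_{\rm in},\Phi,\Phi_{\rm out}$ with the following properties. Each block is a finite sequence of MP and edge pooling layers whose ReLU MLPs do not depend on $h$.*

1. *The graphs are simple, undirected and unweighted. They have bounded degree and features from a fixed finite set, and $\mathcal G_h\equiv_k\mathcal H_h$ whenever $k+1\le cN$.*
2. *For every $j\ge h$, the network $\Phi_{\rm out}\circ\Phi^{j}\circ\Phi_{\rm in}$ with a max readout returns $0$ on $\mathcal G_h$ and $1$ on $\mathcal H_h$.*
3. *On these inputs every pooling layer has overlap at most two. For $j=h$, the total number of nodes and edges over all layers is $O(N)$.*
4. *Every network of MP and edge pooling layers that distinguishes $\mathcal G_h$ from $\mathcal H_h$ has $\Omega(\log N)$ pooling layers.*

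The proof is in Appendix B and uses the constructions of Appendix A.

An architecture bounded by $k$-WL needs $k=\Omega(N)$ on these graphs. If it stores all $k$-tuples, it needs $N^{\Omega(N)}$ of them. Pooling therefore cannot in general be replaced by more MP layers or by a moderate increase in order.

An operator can also gain power by solving a hard problem inside `SEL`, such as listing maximal cliques [13]. Nothing of this kind happens in Theorem 1, where `SEL` reads one edge at a time.

The mechanism is as follows. Suppose that two pairs of interchangeable nodes, $\{a_0,a_1\}$ and $\{b_0,b_1\}$, each represent an unknown bit. One pooling layer forms the four overlapping supernodes $a_ib_j$. A second merges $a_0b_0$ with $a_1b_1$, and $a_0b_1$ with $a_1b_0$. The resulting pair represents the sum of the two bits, and no symmetry has been broken. After logarithmically many steps, two nodes represent the parity of linearly many bits. The proof arranges these sums so that they shrink an expander by half in each block.

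### 3.2 A ceiling for existing pooling operators

**Theorem 2.** *Let $k\ge2$. Suppose that a pooling operator comes with a finite set $L$ and, on each graph, a map from a subset of $\mathcal V\times L$ onto the supernodes. Call the elements of this subset anchors. Suppose that $\ell$, $\ell'$ and the $k$-WL color of $(v,v')$ determine, by the same rule on all graphs:*

1. *whether $(v,\ell)$ and $(v',\ell')$ are anchors;*
2. *whether they have the same supernode;*
3. *the features of their supernodes and the weight between them.*

*Then $\mathcal G\equiv_k\mathcal H$ implies $\texttt{POOL}(\mathcal G)\equiv_k\texttt{POOL}(\mathcal H)$.*

The proof is in Appendix C. The statement is related to the collapse of iterated one-dimensional interpretations to fixed-point logic with counting [8].

A layer that replaces features and weights by functions of $k$-WL colors also satisfies the conditions, with each node as its own anchor. Any stack of such layers and anchored pooling layers is therefore bounded by $k$-WL. In particular, MP with pooling that is anchored for $k=2$ is bounded by 2-WL at every depth. We now check the operators of [3], where their definitions can be found.

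**Dense operators.** In DiffPool, MinCutPool and DMoN, let every $(v,j)$ be an anchor of cluster $j$. The memberships are functions of node colors. Hence the sums in (1) agree on $\equiv_k$-equivalent graphs.

**Node selection operators.** In Top-$k$, SAGPool, PanPool and ASAPool, each retained node is the anchor of its supernode. Scores, memberships and pooled weights are obtained by products and entrywise functions of color matrices. If there is no tie at the cutoff, being retained is a function of the node's color.

**Operators with disjoint clusters.** Let each node be an anchor of its cluster, and let $\mathbf C$ be the binary matrix of the relation "same cluster". The pooled features and weights are the entries of $\mathbf C\mathbf X$ and $\mathbf C\mathbf A\mathbf C$, so it suffices that $\mathbf C$ be a color matrix.

For component pooling, $\mathbf C$ is the support of a power of the adjacency matrix of the selected edges, symmetrized and with self-loops added. This includes edge pooling with overlap one. Graclus, ECPool and $k$-MISPool select greedily. Suppose that they rank candidates by functions of colors and that competing candidates never tie. Their selection is then obtained by repeatedly accepting every candidate that beats all its remaining competitors, and each such step yields a color matrix.

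Thus none of these operators strengthens a $k$-WL network for $k\ge2$, which answers the question of [3] for them. For edge pooling the threshold is sharp: overlap one stays within 2-WL, and overlap two is not bounded by any $k$-WL.

### 3.3 The size of the supernodes

The graphs of Theorem 1 are designed for one fixed network. We now treat a whole class of graphs.

A *color class* is a maximal set of nodes with the same input feature. The *local group* of a class $C$ consists of the permutations of $C$ that extend, for every class $C'$, to an automorphism of $\mathcal G[C\cup C']$. For a prime $p$, let $\mathcal A(p,q)$ be the set of graphs whose classes have at most $q$ nodes and whose local groups are abelian, with orders divisible by no prime larger than $p$. For example, $\mathcal A(2,4)$ contains the usual colored CFI graphs over all cubic base graphs.

**Theorem 3.** *Fix a prime $p$ and integers $q\ge p^2$ and $r\ge1$. Consider networks of MP layers and window pooling layers of size $r$.*

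1. *If $r\ge p$, then for every $\mathcal G\in\mathcal A(p,q)$ and every $\mathcal H\not\cong\mathcal G$, both with $N$ nodes, some network with $O(\log N)$ layers and $O(N)$ nodes per layer distinguishes them.*
2. *If $r<p$, there are arbitrarily large non-isomorphic pairs in $\mathcal A(p,q)$ for which every distinguishing network, of any depth, has a layer with $2^{\Omega(N)}$ nodes.*
3. *For every $r$, there are arbitrarily large non-isomorphic pairs in $\mathcal A(p,q)$ for which every distinguishing network has $\Omega(\log N)$ pooling layers, however many nodes it uses.*

The proof is in Appendix D. Part 1 is a counterpart of [2] with linear size per layer and optimal depth. Part 2 shows that, at polynomial size, the power of pooling increases strictly whenever $r$ reaches a new prime.

### 3.4 Relation to choiceless computation

Deep Weisfeiler Leman (DeepWL) [10] maintains a structure with binary relations, together with its 2-WL coloring. It has four operations:

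- name a union of colors as a new relation;
- forget a relation;
- add a node for each pair in a relation, linked to the two entries of the pair;
- contract the strongly connected components of a relation.

New nodes are marked, and a contracted node inherits the relations of its members. Polynomial-time DeepWL decides exactly the properties expressible in CPT [10, Theorem 21].

We regard a graph as a structure with one relation for each feature value and each weight value. DeepWL *distinguishes* two graphs if some sequence of operations, applied to both, gives structures that 2-WL distinguishes. The *cost* of such a sequence, or of a network, is the number of steps plus the number of nodes summed over all stages of both runs.

**Theorem 4.** *Consider networks of MP layers, component pooling and window pooling of size two. If such a network distinguishes two graphs at cost $M$, then DeepWL distinguishes them at cost $M^{O(1)}$, and conversely. The exponent is an absolute constant.*

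The proof is in Appendix E. In this pair-by-pair sense, choiceless computation plays the role for hierarchical GNNs that 1-WL plays for flat ones.

## 4 Conclusions

Pooling is a source of expressive power that the WL hierarchy does not capture. Operators whose supernodes are anchored at single nodes keep an MP network within 2-WL. Allowing a node to join two selected edges is enough to exceed every level, in linear time and with exact invariance.

Our results have four limitations.

- They prove that suitable parameters exist. We report no experiments and do not claim that training finds these parameters.
- Theorem 1 uses edge weights and gates, and it is a separation, not a containment. For instance, edge pooling with overlap two cannot select any edge of a cubic graph with constant features.
- The networks in Theorems 3 and 4 depend on the pair of graphs. They may enlarge the graph, by a constant and a polynomial factor respectively.
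- Operators that break ties at random or by node index are not invariant and lie outside our analysis.

# Appendices

## A Flow graphs

### A.1 Definition and moves

A *base graph* $B$ is a connected loopless multigraph with degrees in $\{2,3,4\}$ and oriented edges. We say *vertex* for base graphs and *node* for the graphs that a network processes.

Let $E(v)$ be the set of edges at $v$, and let $m\ge2$. For $f:E(v)\to\mathbb Z_m$, let $\partial f(v)$ be the sum over outgoing edges minus the sum over incoming edges. Reversing an edge only negates its values, so orientations can be changed freely.

Given *charges* $b:V(B)\to\mathbb Z_m$, the *flow graph* $F_m(B,b)$ is the following variant of the CFI construction.

- Its nodes are the pairs $(v,f)$ with $f:E(v)\to\mathbb Z_m$ and $\partial f(v)=b(v)$. The nodes with a given $v$ form the *gadget* of $v$, and their feature encodes $v$.
- Distinct nodes $(v,f)$ and $(w,g)$ are joined whenever $v$ and $w$ are equal or adjacent. The weight is a positive code for the *label* $\big(v,w,(f-g)|_{E(v)\cap E(w)}\big)$.

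For $m=2$ we disregard the order of $v$ and $w$, so the graph is undirected.

The *total charge* is $\sum_v b(v)$. If $B$ has just two vertices $v,w$, every label between their gadgets reveals it, because

$$
\partial(f-g)(v)=b(v)+b(w). \tag{2}
$$

We reduce base graphs to this case with three moves that preserve the total charge. Each node of the new flow graph has a set of old nodes as its *members*.

- **Contract** an edge $uv$ that has no parallel edge and whose ends have degree at most three. The new vertex has charge $b(u)+b(v)$. Its nodes correspond bijectively to the pairs $(u,f),(v,g)$ that agree on $uv$. These two nodes are the members.
- **Split** a vertex $z$ of degree four into two vertices, joined by a new edge and keeping two old edges each. Their charges are $b(z)$ and $0$. Each old node extends uniquely to the new edge so that both new equations hold. It is a member of the two new nodes obtained by restricting this extension.
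- **Fuse** two parallel, equally oriented edges whose ends have degree at least three. An old node at either end is a member of the new node obtained by adding its two values.

A *round* is a set of moves on pairwise disjoint sets of vertices. A node of an untouched gadget has itself as its only member.

**Lemma 5.** *Fix $B$ and a round, and let $yy'$ be an edge of the new flow graph. The set of labels of old edges from members of $y$ to members of $y'$ is nonempty. Together with the vertices of $y$ and $y'$, it determines the label of $yy'$ by a rule that does not depend on $b$.*

*Proof.* In each case of the definition, $y$ and $y'$ have distinct members in equal or adjacent gadgets, so the set is nonempty. Let $\varepsilon$ be a base edge shared by their vertices.

Suppose that $\varepsilon$ is old. Then $y$ has members in the gadget of one end of $\varepsilon$, and these members all have the same value on $\varepsilon$ as $y$. The same holds for $y'$. Any label between two such members gives the difference on $\varepsilon$. If there is no such label, the members coincide and the difference is zero.

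Suppose that $\varepsilon$ comes from a split or a fusion. The value of a new node on $\varepsilon$ is an affine function of any one of its members. This function is the same for $y$ and $y'$, and its linear part is a signed sum of two old values. Hence any one label gives the difference. ∎

**Lemma 6.** *For $m=2$, one edge pooling layer of overlap at most two, followed by one MP layer, performs a round. The layers do not depend on $b$.*

*Proof.* Code the labels by distinct powers of $100$. Select the following edges, which are recognized by their labels.

- For a contraction of $uv$, select the edges with difference zero between the two gadgets. A node of the gadget of $u$ lies on $2^{\deg v-2}\in\{1,2\}$ of them, and likewise for $v$.
- For a split with $E(z)=E_1\sqcup E_2$, select the edges inside the gadget whose difference is the indicator of $E_1$ or of $E_2$. Each node lies on two.
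- For a fusion, select the edges inside each of the two gadgets whose difference is the indicator of the fused pair. Each node lies on one.

The supernodes are exactly the member sets of the new nodes.

The nonzero entries of $\mathbf S$ are $1$ or $1/2$. Thus $4(\mathbf S^\top\mathbf A\mathbf S)_{yy'}$ is a sum of at most four old weights with coefficients in $\{1,2,4\}$. Its nonzero digits in base $100$ give the set of labels between the members.

In particular, the diagonal entry of a two-node supernode gives the label of its selected edge, and hence its new vertex. A singleton has diagonal entry zero and keeps its feature. So `COMBINE` can assign the new features. By Lemma 5, every required edge is present and `GATE` can assign its weight. The gate deletes all other edges. ∎

A *Whitehead move* contracts an edge between two vertices of degree three and then splits the result. We use the following theorem.

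**Rafi–Tao theorem** [17, Theorem 3.1]. *Any two trees with inner vertices of degree three and the same $n$ labeled outer edges are related by $O(\log n)$ steps, each consisting of Whitehead moves on vertex-disjoint inner edges.*

For a tree induced in a base graph, with the edges leaving it as outer edges, each step takes two rounds.

### A.2 Hard base graphs

In a *2-lift* of a graph, each vertex is replaced by two *children* and each edge by a perfect matching between the children of its ends. Every cubic graph has a 2-lift whose spectrum is the old spectrum together with eigenvalues at most $2\sqrt2$ [14, Theorem 5.3].

Starting from $L_0=K_4$, we obtain successive 2-lifts $L_i$ with $2^{i+2}$ vertices and second eigenvalue at most $2\sqrt2$. Number their edges $1,2,3$ by lifting a proper edge coloring of $K_4$.

Construct $B_h$ from the disjoint union of $L_0,\dots,L_h$ as follows. For each vertex $v$, subdivide its edge number 3 next to $v$, inserting in this order:

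- two vertices $v^0,v^1$, if $v\notin L_h$;
- one vertex $v^\uparrow$, if $v\notin L_0$.

If $v$ has children $c_0,c_1$, join $v^i$ to $c_i^\uparrow$. Call $v$ the *owner* of $v,v^0,v^1,v^\uparrow$.

The graph $B_h$ is connected and cubic, has $24\cdot2^h-20$ vertices, and contains a subdivision of $L_h$. Also $B_0=K_4$. It has no bridge: each edge of $L_i$ lies on a cycle that alternates between two edge numbers, and consecutive levels are connected graphs joined by several edges.

**Lemma 7.** *For all $m$ and $b$, Duplicator wins the bijective game on $F_m(B_h,0)$ and $F_m(B_h,b)$ with $\kappa=\lfloor2^{h+2}/100\rfloor$ pairs of pebbles.*

*Proof.* This is the argument of [5]. Put $n=2^{h+2}$. By the eigenvalue bound, a set $C$ of at most $n/2$ vertices of $L_h$ has at least $(3-2\sqrt2)|C|/2$ outgoing edges. Cutting $L_h$ into components of size at most $n/2$ therefore takes at least $(3-2\sqrt2)n/4>3n/100$ edges.

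Deleting a set $U$ of at most $\kappa$ vertices from $B_h$ destroys at most $3\kappa$ subdivided edges of $L_h$. So $B_h-U$ has a unique component $D(U)$ that contains more than half of $V(L_h)$. If $U'\subseteq U$, then $D(U)\subseteq D(U')$.

Let $U$ be the set of vertices whose gadgets hold pebbles. Duplicator maintains a vertex $z\in D(U)$ and a vector $\tau\in\mathbb Z_m^{E(B_h)}$ with $\partial\tau(v)=b(v)$ for all $v\ne z$. The pebbled pairs have the form $(v,f)\mapsto(v,f+\tau)$. Such a map preserves all labels. A suitable initial $\tau$ exists because $B_h$ is connected.

After Spoiler lifts a pair, let $U'$ be the remaining set. For each vertex $v$, choose $z_v\in D(U'\cup\{v\})$ and a path from $z$ to $z_v$ in $D(U')$. Change $\tau$ along this path to obtain $\tau_v$ with $\partial\tau_v=b$ outside $z_v$. The vectors $\tau_v$ and $\tau$ agree on all edges at $U'$. Duplicator plays the bijection $(v,f)\mapsto(v,f+\tau_v)$. Whichever node Spoiler chooses, the invariant holds again. ∎

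## B Proof of Theorem 1

Throughout this appendix, $m=2$.

**From $B_h$ to $B_{h-1}$.** Let $h\ge2$. For $v\in L_{h-1}$ with children $c_0,c_1$, the *site* of $v$ is

$$
\{v,\,v^0,\,v^1,\,v^\uparrow,\,c_0,\,c_0^\uparrow,\,c_1,\,c_1^\uparrow\}.
$$

The sites are disjoint, and each induces the same tree with ten outer edges. One outer edge leads towards the parent of $v$. For each $j\in\{1,2,3\}$, three outer edges have number $j$: one from $L_{h-1}$ and two from $L_h$. All three lead to the site of the $j$-th neighbor of $v$.

A fixed sequence of Whitehead moves turns every site into the following tree on vertices $v,v^\uparrow,y_1,y_2,y_3,z_1,z_2,z_3$.

- The inner edges are $vv^\uparrow$, $vz_1$, $vz_2$, $v^\uparrow z_3$, and $z_jy_j$ for each $j$.
- The two outer edges of number $j$ from $L_h$ are attached to $y_j$, and the third is attached to $z_j$.
- The edge towards the parent is attached to $v^\uparrow$.

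The vertices $y_j$ of neighboring sites are now joined by two parallel edges. Fuse these and contract each $y_j$ into $z_j$. The vertices $z_j$ of neighboring sites are then joined by two parallel edges. Fuse these and contract each $z_j$ into $v$ or $v^\uparrow$, one $j$ at a time. The result is $B_{h-1}$, and the number of rounds does not depend on $h$.

**A fixed set of parameters.** It remains to replace the names of vertices and edges by names from a fixed finite set.

The graph formed by $L_0,\dots,L_h$ and the parent–child edges has degree at most six. Assign to its vertices *marks* from a fixed finite set, so that distinct vertices within distance three have different marks. The *tag* of a base vertex consists of the mark of its owner and a *role*, taken from a fixed finite list, that separates vertices with the same owner. For each role, number the incident edges in a fixed way and call these numbers *ports*. From now on, features and labels name vertices by their tags and base edges by their ports.

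The block $\Phi$ first identifies the sites. The vertices of $L_h$ are exactly the owners whose edge number 3 leads directly to a vertex of role $\uparrow$. By following a bounded number of ports, a vertex can therefore determine whether it lies in a site, its position there, and the mark of the site's vertex $v$. MP layers can do this because adjacent gadgets are completely joined and their labels contain tags and ports. We make $v$ the owner of the whole site, give its eight vertices new roles, and rewrite the labels with a gate.

The block then performs the rounds above. At every stage, adjacent vertices have equal or adjacent owners, so tags are distinct within distance three. The rule of Lemma 5 involves only old vertices within distance three of each other. It thus remains valid when vertices are named by tags. In each round, the moves and the new roles and ports are fixed functions of the old roles and ports. The last round restores the initial tags and ports of $B_{h-1}$.

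By Lemma 6, these rounds are carried out by layers that do not depend on $h$ or $b$. Degrees are bounded, so all features, weights and message sums lie in fixed finite sets. Hence fixed ReLU MLPs suffice. On $B_1$ there is no eight-vertex site, and we let $\Phi$ act as the identity.

**The last block.** On $B_1$, the block $\Phi_{\rm out}$ applies the same reduction with $v^\uparrow$ omitted and $z_3$ attached to $v$. This gives $K_4$, whose vertices can be ordered by their marks. Contract the edge between the first two vertices and fuse the two resulting parallel pairs in turn. This leaves a triangle. Contracting one edge leaves two vertices. By (2), a final MP layer writes the total charge into every feature.

**The inputs and the first block.** Let $\Lambda$ be the fixed finite set of labels. We encode a tagged flow graph as an unweighted graph. Keep its nodes and their features, and remove its edges. For each node $x$ and each $\lambda\in\Lambda$, attach to $x$ a new node $x_\lambda$ with feature $\lambda$. Join $x_\lambda$ to $y_\lambda$ whenever $xy$ had label $\lambda$.

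Let $\mathcal G_h$ encode $F_2(B_h,0)$, and let $\mathcal H_h$ encode $F_2(B_h,b)$ for some $b$ of total charge one. Both are simple graphs of bounded degree, with

$$
N=4(1+|\Lambda|)(24\cdot2^h-20).
$$

The strategy of Lemma 7 extends to them: treat a pebble on $x_\lambda$ as a pebble on $x$, and map $x_\lambda$ to $\beta(x)_\lambda$. This proves part 1.

The block $\Phi_{\rm in}$ first gives each edge $x_\lambda y_\lambda$ the weight that codes $\lambda$. For each $\lambda$ in turn, it pools the matching formed by the edges $xx_\lambda$ and restores the feature of $x$ with an MP layer. The result is the tagged flow graph. Since all moves preserve the total charge, part 2 follows.

**Cost.** Every pooling layer has overlap at most two. For each $i\le h$, a bounded number of layers act on graphs of bounded degree with $O(2^i)$ nodes. Summing over $i$ proves part 3.

After $d$ edge pooling layers, each node is built from at most $2^d$ input nodes. Part 4 therefore follows from part 1 and Lemma 8 below. ∎

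## C Proof of Theorem 2

Duplicator plays the game with $k+1$ pairs on the pooled graphs. For each pair of pebbled supernodes she remembers anchors $(v,\ell)$ and $(w,\ell)$. She ensures that the pairs $(v,w)$ form a winning position on $\mathcal G$ and $\mathcal H$. By conditions 2 and 3, the pebbled supernodes then preserve equality, features and weights.

Suppose that Spoiler lifts a pair. Let $\beta$ be Duplicator's winning bijection on the original graphs for the remaining position. By condition 1, the map $(v,\ell)\mapsto(\beta(v),\ell)$ is a bijection between the anchors. By condition 2, the number of anchors that share a supernode with $(v,\ell)$ is determined by $\ell$ and the color of $(v,v)$. The bijection preserves this number.

Form a bipartite multigraph on the two sets of supernodes. For each anchor $(v,\ell)$, add an edge from its supernode to that of $(\beta(v),\ell)$. The two ends of every edge have the same positive degree. Each component is therefore regular and has a perfect matching, by Hall's theorem.

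Duplicator plays the union of these matchings. Whichever matched pair Spoiler chooses, the corresponding edge supplies anchors that extend the winning position. ∎

## D Proof of Theorem 3

### D.1 Lower bounds

In a network with window pooling, every node is a *term*: either an input node, or a pair $(W,\ell)$ in which $W$ is a set of terms. The input nodes that occur in a term are its *atoms*. An injective map on the atoms acts on the term by substitution. The next lemma is a support argument in the style of [4, 6].

**Lemma 8.** *Suppose that, on both $\mathcal G$ and $\mathcal H$, every node of every layer has at most $s$ atoms. If Duplicator wins the bijective game with $2s$ pairs, then the network gives the same output on both graphs.*

*Proof.* Call a partial map $\alpha$ between the inputs *winning* if it is a winning position with at most $2s$ pairs. We prove the following by induction on the layers. If $\alpha$ is winning and $a,a'$ are terms with at most $s$ atoms each, all in the domain of $\alpha$, then $a$ is a node exactly when $\alpha(a)$ is. When $a$ and $a'$ are nodes, $\alpha$ preserves their features and the weights between them.

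At the input this is the winning condition of the game. For a pooling layer, the induction hypothesis shows that $\alpha$ is an isomorphism on the induced graphs read by `SEL`, `RED` and `CON`.

For an MP layer, fix a node $a$ and restrict $\alpha$ to its atoms. Group the terms $a'$ by *shape*, that is, up to renaming of atoms. Consider a shape with $j\le s$ atoms. Playing $j$ further rounds gives a bijection between the injective $j$-tuples of the two inputs, such that each matched pair of tuples extends $\alpha$ to a winning map. Every term of this shape arises from the same number of tuples.

By induction, the multisets of triples $(\mathbf x_{a'},A_{aa'},A_{a'a})$, taken over nodes $a'\ne a$ of this shape, agree for $a$ and $\alpha(a)$. Summing over shapes shows that the new features agree. The gated weights then agree as well.

The same count, starting from the empty map, shows that the final multisets of features agree. ∎

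Take $F_p(B_h,0)$ and $F_p(B_h,b)$, where $b$ has total charge one, and use the full vertex names as features. Each color class is a gadget with $p^2$ nodes. An automorphism of a gadget preserves differences and is therefore a translation. Thus both graphs belong to $\mathcal A(p,q)$.

They are not isomorphic. The images of the nodes $(v,0)$ would define a vector $\tau$ with $\partial\tau=b$, whereas $\sum_v\partial\tau(v)=0$. By Lemma 7, Duplicator wins with $\kappa=\Omega(N)$ pairs.

After $d$ pooling layers a term has at most $r^d$ atoms. By Lemma 8, a distinguishing network satisfies $2r^d>\kappa$. This proves part 3.

For part 2, let $r<p$. The group $Z=\{\tau\in\mathbb Z_p^{E(B_h)}:\partial\tau=0\}$ acts on either input by the automorphisms $(v,f)\mapsto(v,f+\tau)$. By equivariance, it acts on the nodes of every layer.

Suppose that $\tau\ne0$ fixes a node $(W,\ell)$. It has order $p$ and permutes the set $W$, which has fewer than $p$ elements. So it fixes every member of $W$. By induction, it fixes every atom of the node.

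Now fix a node that has atoms. Let $U$ be the set of vertices whose gadgets contain them, $E_U$ the set of edges incident with $U$, and $\delta$ the number of edges leaving $U$. The stabilizer of the node vanishes on $E_U$, so it lies in the cycle space of $B_h-E_U$. If this graph has $\gamma$ components, the stabilizer has codimension at least $|E_U|-\gamma+1$ in $Z$.

Since $B_h$ is cubic, $|E_U|=(3|U|+\delta)/2$. Since it has no bridge, every component of $B_h-U$ sends at least two edges to $U$, so $\gamma\le|U|+\delta/2$. The codimension is therefore at least $|U|/2$, and the orbit of the node has at least $p^{|U|/2}$ elements.

If every layer has at most $w$ nodes, each node consequently has at most $p^2|U|\le2p^2\log_pw$ atoms. By Lemma 8, a distinguishing network satisfies $4p^2\log_pw>\kappa$. Hence $w=2^{\Omega(N)}$. ∎

### D.2 Two constructions with windows

The *type* of a tuple of nodes lists the features of its entries and all equalities and weights between them.

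**Lemma 9.** *Using $O(j)$ window layers of size two, one can form all tuples of length at most $j$. Their features record their types, and the weight between two tuples is a nonzero code for the type of their concatenation. Tuples can be discarded according to their types at each step.*

*Proof.* Keep a second copy of the original nodes in a separate channel. A window made of a tuple and such a copy represents the extended tuple, and the features tell its two members apart. The type of a concatenation is determined by the types of its parts taken two at a time. These are available to `RED` and `CON`. ∎

A *torsor* of an abelian group is a set on which the group acts freely and transitively. The difference of two of its elements is a well-defined group element.

**Lemma 10.** *Suppose that the features divide the nodes into parts, each a torsor of an abelian group of bounded order, and that the weights inside a part record differences. For each part, fix a subgroup whose order has no prime factor larger than $r$. Suppose that the weights between different parts depend only on the orbits of these subgroups. Then $O(1)$ window layers of size $r$ replace the nodes by the orbits. They keep the weights between parts and record differences modulo the subgroup inside each part.*

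*Proof.* In each nontrivial subgroup, choose a subgroup of prime order. Its orbits have at most $r$ elements, and `SEL` recognizes them from their differences. `CON` obtains the new weight from any one pair of members. Pass to the quotient groups and repeat. ∎

It follows that, for bounded $m$ with no prime factor larger than $r$, a round on $F_m(B,b)$ takes $O(1)$ window layers of size $r$ with $O(|V(B)|)$ nodes. Perform the three kinds of moves separately. Contractions use windows of size two and Lemma 5. For splits and fusions, first make one copy of each old node for each new vertex in which it participates. Assign the new labels between copies for different vertices, and then merge the member sets by Lemma 10.

### D.3 The upper bound

Let $r\ge p$, and let $C_1,\dots,C_n$ be the color classes of $\mathcal G$. We may assume that $\mathcal H$ has corresponding classes of the same sizes, since otherwise a readout distinguishes the graphs. We describe one network and follow it on an input $\mathcal Y\in\{\mathcal G,\mathcal H\}$. Implicit constants depend on $q$.

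**Step 1: local isomorphisms.** Fix an ordering of each $C_i$. An ordering of the corresponding class of $\mathcal Y$ is then a bijection from $C_i$ to that class. Call it a *frame*. By Lemma 9, keeping only tuples within one class, $O(1)$ layers with $O(N)$ nodes produce all frames.

Two frames, for classes $i$ and $j$, *match* if together they define an isomorphism from $\mathcal G[C_i\cup C_j]$ onto the corresponding induced subgraph of $\mathcal Y$. This can be read from their features and the weight between them. Let $P_i$ be the set of frames of class $i$ that have a match in every class. For $i<j$, let $R_{ij}\subseteq P_i\times P_j$ be the set of matching pairs.

One MP layer identifies the sets $P_i$. On $\mathcal G$, all $P_i$ and $R_{ij}$ are nonempty. If one is empty on $\mathcal H$, another MP layer and a readout distinguish the graphs. So assume that all are nonempty.

Then $P_i$ is a torsor of the local group $\Gamma_i$ of $C_i$, and $R_{ij}$ is a torsor of

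$$
\Delta_{ij}=(\Gamma_i\times\Gamma_j)\cap\operatorname{Aut}\mathcal G[C_i\cup C_j].
$$

We write these groups additively. The difference of two frames in $P_i$ can be read from the equalities between their entries. An isomorphism $\mathcal G\to\mathcal Y$ is the same as a choice of frames $\omega_i\in P_i$ with $(\omega_i,\omega_j)\in R_{ij}$ for all $i<j$.

**Step 2: a certificate.** For the analysis only, choose reference frames $\omega_i^0\in P_i$, taking the identity maps on $\mathcal G$. Put $\Gamma=\prod_i\Gamma_i$ and $\gamma_i=\omega_i-\omega_i^0$. The constraint $e=ij$ has the form

$$
(\gamma_i,\gamma_j)\in g_e+\Delta_e,
$$

where we can take $g_e=0$ on $\mathcal G$.

On $\mathcal H$ the constraints have no common solution. Add them one at a time, skipping those that do not change the solution set. Each retained constraint either empties this set or replaces it by a coset of at most half the size. So some set $E$ of at most $1+\log_2|\Gamma|=O(N)$ constraints is unsatisfiable.

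Thus, on $\mathcal H$, the element $g=(g_e)_{e\in E}$ lies outside the image of

$$
\Gamma\longrightarrow\bigoplus_{e=ij\in E}(\Gamma_i\times\Gamma_j)/\Delta_e .
$$

Let $m$ be the exponent of $\Gamma$. It divides $q!$ and has no prime factor larger than $p$. The cokernel has exponent dividing $m$. Hence there is a homomorphism $\chi$ from the direct sum to $\mathbb Z_m$ that vanishes on the image but not on $g$. Its components $\chi_{e,i}:\Gamma_i\to\mathbb Z_m$ satisfy

$$
\sum_{e\ni i}\chi_{e,i}=0\quad\text{for each } i,
\qquad
\chi_{e,i}+\chi_{e,j}=0\ \text{ on }\Delta_e\quad\text{for each } e=ij. \tag{3}
$$

We use this $E$ and this $\chi$ on both inputs.

**Step 3: a flow graph.** Take one edge, called a *wire*, for each pair $(e,i)$ with $i\in e\in E$. Build two rooted binary trees $T_1,T_2$ that have the wires as their leaf edges.

- In $T_1$, the wires of each class $i$ are the leaf edges of one subtree. This subtree may be a single wire.
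- In $T_2$, the two wires of each $e$ meet at a vertex $t_e$, and the height is $O(\log N)$.

Join the two roots by an edge. This gives a cubic base graph $B$ with $O(N)$ vertices. Orient the trees and wires from the root of $T_1$ to the root of $T_2$, and the last edge back to the root of $T_1$.

For a wire or an edge $\varepsilon$ of $T_1$, let $\chi_\varepsilon$ be the sum of the $\chi_{e,i}$ over the wires at or below $\varepsilon$. For all other edges put $\chi_\varepsilon=0$. By (3), $\chi_\varepsilon$ can be nonzero only if $\varepsilon$ starts at a vertex in the subtree of some class $i$. It then depends only on $\Gamma_i$.

To each vertex $t$ assign a torsor $Q_t$. It is $P_i$ if $t$ lies in the subtree of class $i$, it is $R_e$ if $t=t_e$, and it is a single point otherwise. Both ends of an edge with $\chi_\varepsilon\ne0$ thus carry a frame of the relevant class $i$.

One window layer creates all nodes $(t,\omega,f)$ with $\omega\in Q_t$, $f:E(t)\to\mathbb Z_m$ and $\partial f(t)=0$. The window consists of the zero, one or two frames in $\omega$, and the channel is $(t,f)$. Define the *value* of this node by

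$$
\bar f(\varepsilon)=f(\varepsilon)+\chi_\varepsilon(\omega_i-\omega_i^0),
$$

where the last term is omitted if $\chi_\varepsilon=0$.

The network does not know the reference frames. However, the difference of two values on a shared edge is

$$
f(\varepsilon)-f'(\varepsilon)+\chi_\varepsilon(\omega_i-\omega'_i),
$$

which `CON` can compute. Between nodes of adjacent vertices we record these differences. Between nodes of the same vertex we record $(\omega-\omega',f-f')$.

At a vertex of $T_1$, the incoming $\chi_\varepsilon$ is the sum of the outgoing ones, so $\partial\bar f=0$. The same holds at the vertices of $T_2$ other than the $t_e$. At $t_e$, equation (3) gives

$$
\partial\bar f(t_e)=-(\chi_{e,i}+\chi_{e,j})(g_e),
$$

independently of $\omega$. Let $b$ denote these charges.

For each $t$, the map $(\omega,f)\mapsto\bar f$ is an affine surjection onto the gadget of $t$ in $F_m(B,b)$. Its fibers are the orbits of a subgroup isomorphic to $\Gamma_i$, $\Delta_e$ or the trivial group. By Lemma 10, $O(1)$ further layers produce $F_m(B,b)$. The total charge is $0$ on $\mathcal G$ and $-\chi(g)\ne0$ on $\mathcal H$.

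**Step 4: reading the charge.** By the Rafi–Tao theorem, $O(\log N)$ rounds turn $T_1$ into the mirror image of $T_2$. Each non-root vertex with two wires is then joined to its mirror image by two parallel edges. Fuse all these pairs. Contract the resulting vertices of degree two into their parents, first the left children and then the right children.

The trees remain mirror images, and their height falls by one. After $O(\log N)$ rounds only the two roots remain. By (2), one MP layer and a readout give the total charge. The network has $O(\log N)$ layers, each with $O(N)$ nodes. ∎

## E Proof of Theorem 4

**A network simulates DeepWL.** Represent a structure with $n$ nodes by a complete directed graph. The weight of $(u,v)$ codes the set of relations that contain $(u,v)$, and the feature of $v$ does the same for $(v,v)$. If the two structures ever differ in size, a readout distinguishes them.

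One refinement round of 2-WL is simulated as follows.

1. Form all tuples of length at most three by Lemma 9.
2. Use one MP layer to give each pair $(u,v)$ the multiset of types of the triples $(u,v,w)$. This is its new color.
3. Discard the triples and the auxiliary copies. For each pair node $(u,v)$, keep only an edge from $u$ with a reserved weight and an edge to $v$ whose weight codes the new color. Delete all other edges.
4. Apply component pooling along the reserved edges. This merges $u$ with all pairs $(u,\cdot)$.

For $u\ne v$, the pooled weight from $u$ to $v$ is the new color of $(u,v)$. The diagonal entry is the color of $(u,u)$ plus $n$ times the reserved weight, and the next MP layer moves this color into the feature.

After $O(n^2)$ rounds the colors are stable on both inputs. If 2-WL distinguishes the structures, an MP layer and a readout do so too.

Otherwise we perform the next operation. Naming or forgetting a relation is a change of features and weights. Adding pairs follows from Lemma 9. Lying in the same strongly connected component of a relation is a function of the stable color, so component pooling performs a contraction. Before this step, we make the features one-hot and the weights distinct powers of $n^2+1$. The sums in (1) then reveal all inherited relations.

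Each operation takes $O(n^2)$ layers with $O(n^3)$ nodes. The total cost is polynomial in $M$.

**DeepWL simulates a network.** We maintain a structure that contains the network's current graph as a marked set of nodes, with its features and weights recorded as relations. Nodes of earlier layers remain in the structure. We stop if 2-WL distinguishes the two structures. Until then, any color matrix can be recorded on both by naming the same unions of colors.

The outputs of an MP layer are functions of 2-WL colors, so they can be recorded directly.

For component pooling, copy the current nodes by adding their diagonal pairs. Contract the copies along the symmetrized relation of selected edges. The links from the original nodes to the contracted copies form $\mathbf S$. The entries in (1) are then functions of colors, by closure under products.

For window pooling, treat each channel that is used in turn. Add the pairs $(u,v)$ and $(v,u)$ for each selected window $\{u,v\}$, and the pair $(u,u)$ for each selected singleton. An empty window is obtained by contracting a copy of all nodes to one node. The features, weights and equalities among the entries of two new nodes are given by products of color matrices with the link relations. They determine the values of `RED` and `CON`, which we record. Finally, contract $(u,v)$ with $(v,u)$ in each channel. The recorded values do not depend on the order of the entries, so they are preserved.

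The structures have $O(M)$ nodes, and $M^{O(1)}$ operations are used. If 2-WL never distinguishes them, the final multisets of features agree, and so do the outputs of the network. Hence a distinguishing network yields a distinguishing DeepWL sequence of polynomial cost. ∎
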